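# WHEN GENERALIZED CROSS-VALIDATION SMOOTHS A SERIES DENSITY ESTIMATE OPTIMALLY

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

### 1.1. The smoothing parameter in a tapered series estimate.

A density estimate is of limited use until there is a rule for deciding how much to smooth it. Let $X_1,\dots,X_n$ be independent observations from a density $f$ on a probability space. Let $\phi_0\equiv1,\phi_1,\phi_2,\dots$ be a real orthonormal basis of $L_2$, consisting of eigenfunctions of a kernel $Q$ with eigenvalues $1/a_\nu$. Wahba [15] proposed the estimate

$$f_{n,\lambda}=1+\sum_{\nu=1}^n w_\nu\hat f_\nu\phi_\nu,\qquad w_\nu=\frac1{1+\lambda a_\nu},\qquad \hat f_\nu=\frac1n\sum_{i=1}^n\phi_\nu(X_i).$$

She chose $\lambda$ by generalized cross-validation (GCV), that is, as a minimizer $\hat\lambda$ of

$$V(\lambda)=\frac{\sum_{\nu=1}^n(1-w_\nu)^2\hat f_\nu^2}{\big[n^{-1}\sum_{\nu=1}^n(1-w_\nu)\big]^2}.$$

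We measure error by $T(\lambda)=\|f_{n,\lambda}-f\|^2$, where $\|\cdot\|$ is the $L_2$ norm. This replaces the grid average used in [15]. Write $R=ET$, and let $\lambda^*$ and $\tilde\lambda$ be minimizers of $EV$ and $R$. All minima are over $[0,\infty]$, with $V$ extended by continuity.

The main result of [15] is Theorem 2′. It asserts, with an outline of proof, that $\lambda^*/\tilde\lambda\to1$ when the basis is trigonometric and $f$ lies in the space $\mathcal H_Q$ of functions with $\sum a_\nu(\int f\phi_\nu)^2<\infty$. The theorem does not concern $\hat\lambda$ itself. What the minimizer of $V$ estimates for non-periodic kernels is posed as an open problem in Sections 4 and 5 there.

### 1.2. Earlier work on choosing the parameter from the data.

In regression with equal error variances, Craven and Wahba [4] showed that the minimizer of the expected GCV function has asymptotically minimal risk. Li [11] proved optimality of the data-driven choice. Andrews [1] studied unequal variances, under which GCV need not be optimal. Jahn and Kirilin [7] give order-optimal bounds for GCV with spectral cut-off, identically distributed noise and a restricted search range.

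In density estimation, later work turned to unbiased risk estimation and least squares cross-validation; see Wahba [16], Hall [5, 6] and Stone [14]. Lerasle, Magalhães and Reynaud-Bouret [10] obtain oracle inequalities with leading constant tending to one for finite families of tapered estimates in general bases, when $f$ is bounded. Lerasle [9] and Celisse [3] treat projection estimates, with results for square-integrable $f$ under further conditions.

These density criteria use the variance of each coefficient, or an estimate of it. The function $V$ uses one pooled noise level, so those results do not apply to it. We know of no earlier theorem on the optimality of $\hat\lambda$ for non-periodic density estimates.

### 1.3. Generalized cross-validation in a general basis.

We make two assumptions throughout.

**(A1)** $0<a_1\le a_2\le\cdots$, and $a_{\lfloor x\nu\rfloor}/a_\nu\to x^p$ for every $x>0$, where $p>1$.

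**(A2)** The averages $k_N=N^{-1}\sum_{\nu=1}^N\phi_\nu^2$ are bounded by a constant $K$.

Call a sequence $(c_N)$ *steady* if $\max_{N\le N'\le N^2}|c_{N'}-c_N|\to0$. The decisive condition is a weak form of the local Weyl law:

**(W)** For every $j\ge1$, the sequence $\int\phi_jk_N$ is steady.

Say that GCV is *optimal at $f$* if

$$\frac{T(\hat\lambda)}{\inf_\lambda T(\lambda)}\to1\ \text{ in probability},\qquad \frac{E\,T(\hat\lambda)}{E\inf_\lambda T(\lambda)}\to1,\qquad \frac{R(\lambda^*)}{R(\tilde\lambda)}\to1. \tag{1.1}$$

The uniform density is excluded, since for it $\inf T=0$.

Our main result, Theorem 2, is that under (A1) and (A2), *GCV is optimal at every nonuniform $f\in L_2$ that is bounded away from zero if and only if (W) holds.* No smoothness or upper bound is required of $f$, and the search for $\lambda$ is unrestricted.

Theorem 4 verifies the conditions for the non-periodic kernels of [15], taken with continuous coefficients. For these kernels GCV is optimal at every nonuniform $f\in L_2$, with no lower bound on $f$. So the answer to the open problem is that $\hat\lambda$ asymptotically minimizes the integrated square error itself. Theorem 5 shows how badly GCV can fail otherwise: there is a kernel with the usual periodic Sobolev space as $\mathcal H_Q$ for which it is inconsistent at infinitely differentiable densities.

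We state optimality in terms of errors because the assertion about minimizers is not true for all $f\in\mathcal H_Q$. Theorem 3 gives a counterexample in the setting of Theorem 2′, for orders $m\ge2$. The corollary preceding it proves the assertion, for $\hat\lambda$ as well as $\lambda^*$, under an additional condition on the bias.

Section 2 identifies what $V$ estimates without assuming (W). Section 3 contains the main theorem, Section 4 the examples, and Section 5 some remaining questions.

## 2. What the Cross-Validation Function Estimates.

### 2.1. The model.

Let $f\in L_2$, and put

$$\theta_\nu=\int f\phi_\nu,\qquad \xi_\nu=\hat f_\nu-\theta_\nu,\qquad \sigma_\nu^2=\operatorname{Var}\phi_\nu(X_1),\qquad s_N=\frac1N\sum_{\nu\le N}\sigma_\nu^2 .$$

Thus $s_N=\int fk_N+O(1/N)$ and $s_N\le K$. Sums without limits run over $1\le\nu\le n$. Set

$$D=\sum w_\nu,\quad u=D/n,\quad b=\sum(1-w_\nu)^2\theta_\nu^2,\quad v=\sum w_\nu^2\sigma_\nu^2,\quad S=\sum(1-w_\nu)^2\hat f_\nu^2 .$$

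Then $V=S/(1-u)^2$ and $R=b+v/n+\sum_{\nu>n}\theta_\nu^2$.

Write $\partial=d/d\log\lambda$, so that $\partial w_\nu=-w_\nu(1-w_\nu)$. Put $\eta=\min(1,\lambda a_n)$, and note that $1-w_\nu\le\eta$. The positive constants $c,C$ may depend on $f$ and the kernel, but not on $n$ or $\lambda$. Summation by parts and (A2) give

$$\sum c_\nu\phi_\nu^2\le K\sum c_\nu\qquad\text{if } c_1\ge\dots\ge c_n\ge0. \tag{2.1}$$

**Lemma 1.**

(a) $|\partial D|\ge c\eta D$ and $\sum w_\nu^2\ge cD-C$.

(b) Let $\mathcal N(z)=\#\{\nu\ge1:a_\nu\le z\}$. If $\lambda\to0$ and $\lambda a_n\to\infty$, then $D\sim\mathcal N(1/\lambda)\int_0^\infty(1+x^p)^{-1}dx$ and $\sum w_\nu^2\sim(1-1/p)D$.

(c) Put $x_\nu=(1-w_\nu)/(1-w_n)$, which is $a_\nu/a_n$ at $\lambda=0$. For each $\delta>0$ there is $\zeta>0$ such that, for large $n$ and whenever $u\ge\delta$,
$$\frac{a_\nu}{a_n}\le x_\nu\le C_\delta\frac{a_\nu}{a_n},\qquad \frac1n\sum x_\nu^2\ge(1+\zeta)\Big(\frac1n\sum x_\nu\Big)^2 .$$

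*Proof.* Fix $1<p'<p$. Potter's bounds [2, Theorem 1.5.6] give $a_\nu/a_N\ge c(\nu/N)^{p'}$ for $\nu\ge N$. Also $a_{2N}\le Ca_N$.

(a) If $\lambda a_1>1$, then $D\le C$ and $|\partial D|\ge D/2$. Otherwise let $N$ be the largest $\nu\le n$ with $\lambda a_\nu\le1$. Then $\sum w_\nu^2\ge N/4$ and $D\le N+\sum_{N<\nu\le n}a_{N+1}/a_\nu\le CN$. For $N/2\le\nu\le N$ we have $w_\nu(1-w_\nu)\ge\lambda a_\nu/4\ge c\eta$.

(b) Put $\nu=\lceil x\mathcal N(1/\lambda)\rceil$ and use dominated convergence, together with $\int_0^\infty(1+x^p)^{-2}dx=(1-1/p)\int_0^\infty(1+x^p)^{-1}dx$.

(c) If $u\ge\delta$, then $w_{\lceil\delta n/2\rceil}\ge\delta/2$, so $y=\lambda a_n\le C_\delta$. Now $x_\nu=\chi_y(a_\nu/a_n)$ with $\chi_y(z)=z(1+y)/(1+yz)$, which gives the first claim. For $k=1,2$, $n^{-1}\sum x_\nu^k\to\int_0^1\chi_y(z^p)^kdz$ uniformly in $y\in[0,C_\delta]$. The second claim follows from compactness and the strict Cauchy–Schwarz inequality. ∎

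### 2.2. Fluctuations of the sample coefficients.

The next lemma needs only $f\in L_2$. Its norm inequalities are familiar from model selection; compare [9].

**Lemma 2.** If $|c_\nu|\le\bar c_\nu$ with $\bar c_\nu$ nonincreasing, and $g=\sum g_\nu\phi_\nu$, then

$$\operatorname{Var}\sum c_\nu\xi_\nu^2\le \frac C{n^2}\sum\bar c_\nu^2,\qquad E\Big(\sum g_\nu\xi_\nu\Big)^4\le\frac C{n^2}\|g\|^2\|g\|_\infty^2 .$$

*Proof.* Let $H_0(x,y)=\sum c_\nu\phi_\nu(x)\phi_\nu(y)$, and let $H$ be the same sum with each $\phi_\nu$ replaced by $\phi_\nu-\theta_\nu$. Then $\sum c_\nu\xi_\nu^2=n^{-2}\sum_{i,j}H(X_i,X_j)$. Since $H$ is centered in each argument, the variance is at most
$$n^{-3}EH(X_1,X_1)^2+2n^{-2}EH(X_1,X_2)^2 .$$
By (2.1) and $\theta_\nu^2\le\int\phi_\nu^2f$, we have $|H(x,x)|\le4K\sum\bar c_\nu\le4K(n\sum\bar c_\nu^2)^{1/2}$. Centering is a projection, and $2f(x)f(y)\le f(x)^2+f(y)^2$. Hence
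$$EH(X_1,X_2)^2\le EH_0(X_1,X_2)^2\le\int f^2\sum c_\nu^2\phi_\nu^2\le K\|f\|^2\sum\bar c_\nu^2 .$$

For the second bound, $\operatorname{Var}g(X_1)\le\tau:=\|g\|_\infty\|g\|\|f\|$. The fourth moment is at most $3\tau^2/n^2+4\|g\|_\infty^2\tau/n^3$. Now use $\|g\|_\infty\le(Kn)^{1/2}\|g\|$. ∎

For a polynomial $h$ define
$$Z_h(\lambda)=\sum h(w_\nu)(\xi_\nu^2-\sigma_\nu^2/n),\qquad L_h(\lambda)=\sum h(w_\nu)\theta_\nu\xi_\nu .$$
We control their increments by the distance
$$d(\lambda,\lambda')=|b(\lambda)-b(\lambda')|+|u(\lambda)-u(\lambda')| .$$
The idea of exploiting the ordering of the smoothers is due to Kneip [8].

**Lemma 3.** Let $Y$ be $Z_h$ or $L_h$, let $0<\varepsilon<1$, and let $n\ge2$. There is a random variable $W\ge0$ with $EW\le C_{h,\varepsilon}\log n$ such that
$$|Y(\lambda)-Y(\lambda')|\le\varepsilon d(\lambda,\lambda')+W/n\qquad\text{for all }\lambda,\lambda'\in[0,\infty].$$

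*Proof.* Put $\ell=\partial b+|\partial u|$. Since $b$ and $u$ are monotone, $d(\lambda,\lambda')$ is the integral of $\ell\,d\log\lambda$ between the two points. Lemma 1(a) gives $\ell\ge c\eta D/n$. Moreover
$$\partial b=2\sum w_\nu(1-w_\nu)^2\theta_\nu^2\le C\eta\ell .$$
This is trivial if $\eta=1$. If $\eta<1$, it holds because $\partial b\le2\eta^2\|f\|^2$ and $D\ge n/2$.

We have $|\partial h(w_\nu)|\le Cw_\nu(1-w_\nu)\le C\eta w_\nu$. So Lemma 2 gives $E(\partial Z_h)^2\le C\eta^2w_1D/n^2$.

For $g=\sum\partial h(w_\nu)\,\theta_\nu\phi_\nu$ we have $\|g\|^2\le Cw_1\partial b$. By Cauchy–Schwarz and (2.1), $\|g\|_\infty^2\le CD\,\partial b$. So $E(\partial L_h)^4\le Cw_1D(\partial b)^2/n^2$. It follows that

$$\frac{E(\partial Z_h)^2}{\ell}+\frac{E(\partial L_h)^4}{\ell^3}\le\frac{C\eta w_1}n .$$

Take $k=2$ for $Z_h$ and $k=4$ for $L_h$. Integrate the inequality $|\partial Y|\le\varepsilon\ell+(\partial Y)^k/(\varepsilon\ell)^{k-1}$, and let $W/n$ be the integral of its last term over all $\log\lambda$. The bound on $EW$ follows from
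$$\int_0^\infty\eta w_1\frac{d\lambda}\lambda\le2+\log\frac{a_n}{a_1}\le C\log n. \qquad ∎$$

### 2.3. The criterion that GCV minimizes.

For $0<\kappa<1$ define the event
$$G_n(\kappa)=\Big\{\max_{N\le n}\Big|\sum_{\nu\le N}\xi_\nu^2-\frac{Ns_N}n\Big|\le\kappa\Big\}.$$

**Lemma 4.** $P(G_n(\kappa)^c)\le C_\kappa/n$. On $G_n(\kappa)$, for $n$ large and with $C$ independent of $\kappa$:

(a) $\min V\le s_n+C\kappa$;

(b) $V(\lambda)\ge s_n-C\kappa$ whenever $u(\lambda)\le\kappa^2$.

*Proof.* The nondecreasing function $N\mapsto Ns_N/n$ is at most $K$. Its jumps are $\sigma_\nu^2/n\le\|\phi_\nu\|_\infty\|f\|/n\le Cn^{-1/2}$. For large $n$ we can therefore choose $O(1/\kappa)$ values of $N$, including $0$ and $n$, between which it grows by at most $\kappa/2$. At each of them $\sum_{\nu\le N}\xi_\nu^2$ has variance at most $C/n$, by Lemma 2. Chebyshev's inequality and monotonicity give the probability bound.

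(a) Fix $\lambda>0$ so small that $b(\lambda)\le\kappa^2$ for every $n$. Then $u(\lambda)\to0$ and $S(\lambda)^{1/2}\le\kappa+(s_n+\kappa)^{1/2}$.

(b) If $u\le\kappa^2$, then $w_\nu\le D/\nu\le\kappa$ for $\nu>\kappa n$. Thus $V\ge(1-\kappa)^2\sum_{\kappa n<\nu\le n}\hat f_\nu^2$. Over this range $\sum\xi_\nu^2\ge s_n-(K+2)\kappa$ and $\sum\theta_\nu^2\to0$. The triangle inequality finishes the proof. ∎

Define
$$\Gamma(\lambda)=R(\lambda)+\frac2n\sum w_\nu\,(s_n-\sigma_\nu^2). \tag{2.2}$$
The second term is the effect of using the pooled variance $s_n$ in place of the individual variances.

**Theorem 1.** Assume (A1), (A2) and $f\in L_2$. For each $\varepsilon>0$ there are $\kappa,\delta>0$ and variables $W\ge0$ with $EW\le C_\varepsilon\log n$ for which the following holds. For large $n$, on $G_n(\kappa)\cap\{u(\hat\lambda)\le\delta\}$,
$$\Gamma(\hat\lambda)\le\Gamma(\lambda)+\varepsilon d(\hat\lambda,\lambda)+W/n\qquad\text{for all $\lambda$ with } u(\lambda)\le\delta .$$

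*Proof.* Take $\delta=\kappa^2$ and put $\hat V=\min V$. Lemma 4 gives $|\hat V-s_n|\le C\kappa$. The function $S-\hat V(1-u)^2$ is nonnegative and vanishes at $\hat\lambda$. Hence $\hat\lambda$ minimizes
$$S+\hat V(2u-u^2)=(S+2s_nu)+\big[\hat V(2u-u^2)-2s_nu\big].$$
As a function of $u\in[0,\delta]$, the bracket has Lipschitz constant at most $C\kappa$. With $h(w)=(1-w)^2$, expanding the squares gives
$$S+2s_nu=\Gamma+2L_h+Z_h+s_n-\sum_{\nu>n}\theta_\nu^2 .$$
Apply Lemma 3 and take $\kappa$ small. ∎

Lemma 4(a), (b) and Theorem 1 also hold for $EV$ and $\lambda^*$, with $W=0$ and no exceptional event. In the proofs, replace $\xi_\nu^2$ by $\sigma_\nu^2/n$ and $\hat f_\nu^2$ by $\theta_\nu^2+\sigma_\nu^2/n$, and omit $L_h$ and $Z_h$. The same remark applies to Lemma 6 below.

## 3. Optimal Smoothing of the Density Estimate.

### 3.1. The error, and the exclusion of very small λ.

Write $R_*=\min R$.

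**Lemma 5.** Let $f\in L_2$ be nonuniform, with $\liminf s_N>0$. Then $R_*\to0$, and for large $n$
$$nR_*\ge n^{1/(4p)},\qquad b+u\le CR\quad\text{for all }\lambda. \tag{3.1}$$
For each $\varepsilon>0$, the variable $U_\varepsilon=\sup_\lambda(|T-R|-\varepsilon R)_+$ satisfies $EU_\varepsilon=o(R_*)$. In particular $\sup_\lambda|T/R-1|\to0$ in probability, and $E\inf T\sim R_*$.

*Proof.* Taking $\lambda$ fixed and small shows that $R_*\to0$. Since $Ns_N\ge cN-C$, summation by parts and Lemma 1(a) give $v\ge cD-C$. Some $\theta_j$ with $j\ge1$ is nonzero, so $b\ge cn^{-2/3}$ when $\lambda\ge n^{-1/3}$. For smaller $\lambda$,
$$D\ge\tfrac12\mathcal N(n^{1/3})=n^{1/(3p)+o(1)} .$$
This proves (3.1).

Next, $T-R=Z_{w^2}-2L_{w(1-w)}$. At $\tilde\lambda$, Lemma 2 and (3.1) give
$$EZ_{w^2}^2\le CD/n^2\le CR_*/n,\qquad EL_{w(1-w)}^4\le Cb^2D/n^2\le CR_*^3/n .$$
Therefore $E|T(\tilde\lambda)-R_*|=o(R_*)$. Now apply Lemma 3, noting that $d(\lambda,\tilde\lambda)\le CR(\lambda)$ and $(\log n)/n=o(R_*)$. ∎

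By iterating the definition, a steady sequence satisfies
$$\max_{n^\gamma\le N\le n}|s_N-s_n|\to0\qquad\text{for every }\gamma\in(0,1). \tag{3.2}$$

**Lemma 6.** Suppose $(s_N)$ is steady and $\liminf s_N>0$. For each $\delta>0$ there is $\kappa>0$ such that $u(\hat\lambda)<\delta$ on $G_n(\kappa)$ for large $n$.

*Proof.* Let $u(\lambda)\ge\delta$. In the notation of Lemma 1(c),
$$V=\sum x_\nu^2\hat f_\nu^2\Big/\Big(n^{-1}\sum x_\nu\Big)^2,\qquad n^{-1}\sum x_\nu\ge c .$$
Uniformly in such $\lambda$, $\sum x_\nu^2\theta_\nu^2\le C_\delta\sum(a_\nu/a_n)^2\theta_\nu^2\to0$. The $x_\nu$ increase to $x_n=1$, so summation by parts and (3.2) give
$$\Big|\sum x_\nu^2\Big(\xi_\nu^2-\frac{s_n}n\Big)\Big|\le2\kappa+2\max_{N\le n}\frac Nn|s_N-s_n|=2\kappa+o(1).$$
Thus $V\ge(1+\zeta)s_n-C\kappa-o(1)$. For small $\kappa$ this exceeds the bound on $\min V$ in Lemma 4(a). ∎

### 3.2. A necessary and sufficient condition.

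**Theorem 2.** Assume (A1) and (A2).

(a) GCV is optimal at every nonuniform density $f\in L_2$ for which $\int fk_N$ is steady and $\liminf\int fk_N>0$.

(b) The following are equivalent.

1. Condition (W) holds.
2. GCV is optimal at every nonuniform density in $L_2$ that is bounded away from zero.
3. $T(\hat\lambda)/\inf T\to1$ in probability for every nonuniform density in $\mathcal H_Q$ that is bounded and bounded away from zero.

*Proof of (a).* The sequence $s_N$ is steady and $\liminf s_N>0$. Summation by parts gives
$$\Gamma-R=\frac2n\sum_{N<n}(w_N-w_{N+1})N(s_n-s_N),\qquad \sum_{N<n}(w_N-w_{N+1})N\le D .$$
Split the sum at $N=n^\gamma$, with $\gamma=1/(5p)$. By (3.2) and (3.1), uniformly in $\lambda$,
$$|\Gamma-R|\le o(1)\,u+2Kn^{\gamma-1}=o(R). \tag{3.3}$$

Fix a small $\varepsilon>0$. Take $\delta$ from Theorem 1, and take $\kappa$ small enough for both that theorem and Lemma 6. For large $n$ we have $u(\tilde\lambda)\le CR_*\le\delta$. Also $d(\hat\lambda,\tilde\lambda)\le CR(\hat\lambda)$. So Theorem 1 and (3.3) give
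$$R(\hat\lambda)\le(1+C\varepsilon)R_*+2W/n\qquad\text{on }G_n(\kappa). \tag{3.4}$$
On this event we use $T(\hat\lambda)\le(1+\varepsilon)R(\hat\lambda)+U_\varepsilon$.

Off this event we use $\sup T\le2\|f\|^2+2\sum\xi_\nu^2$. The right side has bounded mean and variance $O(1/n)$, and the complement of $G_n(\kappa)$ has probability $O(1/n)$. By Cauchy–Schwarz, the complement contributes $O(1/n)$ to $ET(\hat\lambda)$.

Since $\varepsilon$ is arbitrary, $ET(\hat\lambda)\le(1+o(1))R_*$. Lemma 5 now gives $E[T(\hat\lambda)-\inf T]=o(R_*)$, and with it the first two limits in (1.1). The third is (3.4) for $\lambda^*$, with $W=0$.

*Proof of (b).* The span of the $\phi_j$ is dense in $L_1$, and $0\le k_N\le K$ with $\int k_N=1$. So (W) makes $\int fk_N$ steady for every density $f$. Also $\int fk_N\ge\inf f$. Thus 1 implies 2, and clearly 2 implies 3.

Now suppose that 3 holds and (W) fails for some $j$. We construct densities whose best smoothing occurs where the pooled variance is wrong.

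*Step 1: two scales with different variances.* Choose a nonzero multiple of $\phi_j$ so small that $f_0=1+c\phi_j$ lies between $1/2$ and $3/2$. Its sequence $s_N^0$ is not steady. Put $\alpha=p+3/2$ and $\beta=p+2$. We claim there are $N_i\to\infty$ and $n_i\in[N_i^\alpha,N_i^\beta]$ with
$$|s^0_{n_i}-s^0_{N_i}|\ge c>0 .$$
If not, fix $1<r<\beta/\alpha$. For large $N$ and $N\le N'\le N^r$, the integer $\lfloor N^\beta\rfloor$ lies in both $[N^\alpha,N^\beta]$ and $[N'^\alpha,N'^\beta]$. Hence $s^0_{N'}-s^0_N\to0$ uniformly in such $N'$. Iterating shows that $s^0_N$ is steady, a contradiction.

Pass to a subsequence on which $s^0_{n_i}\to s$ and the functions $x\mapsto\int\phi_{\lceil xN_i\rceil}^2f_0$ converge weak\* in $L_\infty(0,\infty)$ to some $g$. Then $\int_0^1g\ne s$. For $y,A>0$ define
$$r_A(y)=\frac{Ay^2}{(1+y)^2}+\int_0^\infty\frac{g(x)\,dx}{(1+yx^p)^2},\qquad H(y)=2\int_0^\infty\frac{s-g(x)}{1+yx^p}\,dx. \tag{3.5}$$

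The function $H$ is real analytic and tends to zero at infinity. It is not identically zero, by uniqueness of Stieltjes transforms. So $H'$ has only countably many zeros. Each $y$ is a critical point of $r_A$ for exactly one $A$. We can therefore fix $A>8\int_0^\infty(1+x^p)^{-2}dx$ such that
$$r_A'\text{ and }H'\text{ have no common zero.} \tag{3.6}$$

*Step 2: the densities.* Put $\tau_i=(AN_i/n_i)^{1/2}$. Since $p+1<\alpha<\beta<2p+1$, we have
$$\tau_i^2N_i\to0,\qquad \tau_i^2a_{N_i}\to0,\qquad \tau_i^2a_{N_i}^2\to\infty .$$
Thin the sequence so that $N_1>j$, the series $\sum_i\tau_iN_i^{1/2}$ and $\sum_i\tau_i^2a_{N_i}$ converge, and
$$\sum_{l>i}\tau_l^2=o(\tau_i^2),\qquad 1+\sum_{l<i}\tau_l^2a_{N_l}^2=o(\tau_i^2a_{N_i}^2). \tag{3.7}$$
Let $f^{(k)}=f_0+\sum_{i\ge k}\tau_i\phi_{N_i}$. Since $\|\phi_\nu\|_\infty\le(K\nu)^{1/2}$, we have $e_k=\|f^{(k)}-f_0\|_\infty\to0$. For large $k$, $f^{(k)}$ is a nonuniform density in $\mathcal H_Q$ with values in $[1/4,2]$.

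Fix such a $k$. Along a further subsequence of $i$, the analogues of $g$ and $s$ for $f^{(k)}$ exist, and they differ from $g$ and $s$ by at most $e_k$. Let $r^{(k)}$ and $H^{(k)}$ be given by (3.5) with these limits.

Take $n=n_i$, $N=N_i$ and $\lambda=y/a_N$. By Potter's bounds, $w_{\lceil xN\rceil}\to(1+yx^p)^{-1}$ in $L_1(dx)$, locally uniformly in $y$. By (3.7), only the coefficient $\tau_i$ contributes to the bias at order $N/n$. Hence, locally uniformly in $y\in(0,\infty)$,
$$\frac nNR\to r^{(k)},\qquad \frac nN(\Gamma-R)\to H^{(k)},\qquad \frac nN(b+u)=O(1). \tag{3.8}$$

*Step 3: the contradiction.* Our choice of $A$ gives $r^{(k)}(1)<A/2$. On the other hand, $(n/N)R\ge Ay^2/(1+y)^2$ for every $y$. Also $v$ is nonincreasing in $y$, and $\liminf v/N\ge\frac14\int_0^\infty(1+yx^p)^{-2}dx$. So there is a compact interval $I\subset(0,\infty)$, independent of $k$, outside which $(n/N)R\ge2A/3$ for large $i$.

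By 3 and Lemma 5, $R(\hat\lambda)/R_*\to1$ in probability. Hence $\hat y=\hat\lambda a_N$ lies in $I$ with probability tending to one, and for every fixed $y$
$$r^{(k)}(\hat y)\le r^{(k)}(y)+o_P(1).$$
In particular $u(\hat\lambda)\to0$ in probability, so Theorem 1 applies. Since $\log n=o(N)$, that theorem and (3.8) give
$$(r^{(k)}+H^{(k)})(\hat y)\le(r^{(k)}+H^{(k)})(y)+o_P(1).$$

Choose $y_k\in I$ in the support of a subsequential limit law of $\hat y$. It minimizes both $r^{(k)}$ and $r^{(k)}+H^{(k)}$ on $(0,\infty)$. As $k\to\infty$, these functions converge locally uniformly to $r_A$ and $r_A+H$. A limit point of the $y_k$ minimizes both limits, which contradicts (3.6). ∎

### 3.3. Convergence of the minimizers.

**Corollary.** Under the hypotheses of Theorem 2(a), suppose that $B(\lambda)=\sum_{\nu=1}^\infty(1-w_\nu)^2\theta_\nu^2$ is regularly varying at $0$ with index $q>0$. Then $\lambda^*/\tilde\lambda\to1$, and $\hat\lambda/\tilde\lambda\to1$ in probability. The condition holds with $q=2$ if $\sum_{\nu\ge1}a_\nu^2\theta_\nu^2<\infty$.

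*Proof.* By (3.1), $R\to0$ forces $\lambda\to0$ and $\lambda a_n\to\infty$. In that range $w_n\to0$, so $b+\sum_{\nu>n}\theta_\nu^2\sim B$. The argument for (3.3) gives $v/n=s_nn^{-1}\sum w_\nu^2+o(R)$. By Lemma 1(b),
$$R\sim\Phi(\lambda):=B(\lambda)+c\,s_n\mathcal N(1/\lambda)/n .$$

Along any subsequence on which $B(\tilde\lambda)/\Phi(\tilde\lambda)$ has a limit $t$, we have, locally uniformly in $y$,
$$R(y\tilde\lambda)/R_*\to ty^q+(1-t)y^{-1/p} .$$
The limit is minimized at $y=1$, so $tq=(1-t)/p$. Thus $0<t<1$, the minimizer is unique, and the limit tends to infinity at both ends. Monotonicity of $B$ and $\mathcal N$ handles $y$ outside compact sets. So $R(\lambda_n)/R_*\to1$ implies $\lambda_n/\tilde\lambda\to1$, and (3.4) completes the proof. ∎

Now take the periodic case of [15], with
$$\phi_{2k-1}=\sqrt2\cos2\pi kx,\qquad \phi_{2k}=\sqrt2\sin2\pi kx,\qquad a_{2k-1}=a_{2k}=(2\pi k)^{2m}.$$
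Here $p=2m$, and $\mathcal H_Q$ is the periodic Sobolev space of order $m$. The corollary covers all nonuniform densities of periodic Sobolev order $2m$. The next theorem shows that no lower order suffices.

**Theorem 3.** In the periodic case with $m\ge2$, there is a positive density belonging to the periodic Sobolev space of every order less than $2m$ for which $\lambda^*/\tilde\lambda\to\infty$ along a sequence of even $n$.

*Proof.* Let $n$ be even, and put $F=b+n^{-1}\sum w_\nu^2$. This is the spectral approximation to the risk used in [15]. Pairing sines with cosines gives
$$R=F-\frac1n\sum w_\nu^2\theta_\nu^2+\sum_{\nu>n}\theta_\nu^2,\qquad EV-1=\frac{F-b/n-u^2}{(1-u)^2}. \tag{3.9}$$
By Lemma 1(b) and $p\ge4$, we can fix $\delta\le1/8$ such that $\sum w_\nu^2\ge2D/3$ whenever $u\le\delta$ and $\lambda$ is small enough.

Let $g$ be a trigonometric polynomial. For large $N$, take an even $n\sim N^{2p+1}/\log N$, and consider the coefficients of $g+(AN/n)^{1/2}\phi_N$. Put $y=\lambda a_N$. The coefficients of $g$ contribute $O(y^2/\log N)$ to $(n/N)b$. So, locally uniformly in $(y,A)$,
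$$\frac nNF\to r_A(y)=\frac{Ay^2}{(1+y)^2}+c_2y^{-1/p},\qquad c_2=\int_0^\infty\frac{dx}{(1+x^p)^2}.$$

Let $A_0>0$ be the minimum over $y$ of $c_2y^{-1/p}/[1-y^2/(1+y)^2]$. It is attained, since this ratio tends to infinity at both ends. Choose $Y$ so that $r_A(y)>A$ for all $y\ge Y$ and $A\le2A_0$. Let $F_-$ and $F_+$ be the minima of $F$ over $y\le Y$ and $y\ge Y$.

We have $(n/N)F\ge Ay^2/(1+y)^2$ everywhere, and $r_A(y)\to A$ as $y\to\infty$. Therefore $(n/N)F_+\to A$, and $F_+$ is attained at values of $y$ that tend to infinity. Both statements are uniform in $A\in[A_0/2,2A_0]$. The limit of $(n/N)F_-$ exceeds $A$ at $A=A_0/2$ and is less than $A$ at $A=2A_0$. By continuity, for large $N$ we can choose $A$ in this interval with
$$F_+-F_-=N^{3/2}/n^2 .$$
Since $R-F$ is nondecreasing in $\lambda$, every minimizer of $R$ has $y\le Y$. The same is true of $F$.

At the point attaining $F_+$ we have $u=o(N/n)$. So (3.9) gives
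$$EV-1\le F_-+o(N^2/n^2)\qquad\text{at that point.} \tag{3.10}$$
Now fix any $Y'$, and let $y\le Y'$ and $u\le\delta$. Then $u\ge c_{Y'}N/n$ and $u\le3F/2$. For large $N$,
$$(1-u)^2(EV-1-F)=u(2F-u)-Fu^2-\frac bn\ge F\Big(\frac u2-u^2-\frac1n\Big)\ge\frac{u^2}6 .$$
Since $F\ge F_-$, comparison with (3.10) shows that no such point minimizes $EV$ when $N$ is large.

Start from $g=1+\phi_1/2$ and repeat this construction. At stage $i$ take $Y'=iY$ and $N_i>n_{i-1}$, with $N_i$ so large that the added terms have total supremum norm below $1/4$. The sum $f$ is a positive density. Later terms do not change $F$ or $EV$ at $n_i$, and they change $R$ only by a constant.

For this $f$ we have $s_N\to1$, so Lemma 6 gives $u(\lambda^*)<\delta$ eventually. Hence $\lambda^*/\tilde\lambda\ge i$ at $n=n_i$ for large $i$. Finally, the squared coefficients are $O(N_i^{-4m}\log N_i)$, which gives the stated smoothness. ∎

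## 4. Examples.

### 4.1. Non-periodic kernels on an interval.

Let $H^m$ be the Sobolev space of order $m\ge1$ on $[0,1]$. Consider the following condition.

**(Q)** $\mathcal H_Q$ is a closed subspace of $H^m$ containing $C_c^\infty(0,1)$, and its norm is equivalent to that of $H^m$. Moreover
$$\|g\|_Q^2=\int_0^1\omega\,(g^{(m)})^2+J(g,g),$$
where $\omega$ is continuous and positive on $[0,1]$, and $J$ is a compact symmetric form.

The kernels in [15] belong to Gaussian measures equivalent to that of a process solving $L_mX=$ white noise, where $L_m$ is a linear differential operator of order $m$. When the coefficients of $L_m$ are continuous, these kernels satisfy (Q), with $\omega$ the square of the leading coefficient. Indeed, lower-order terms and initial conditions contribute compact forms. By the Feldman–Hájek theorem, passing to an equivalent measure preserves the space and adds a Hilbert–Schmidt form. As in [15], we assume that the constant function is an eigenfunction of $Q$.

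**Theorem 4.** Under (Q), conditions (A1) and (A2) hold with $p=2m$, and for every density $f$
$$\int fk_N\to\int f\omega^{-1/2m}\Big/\int\omega^{-1/2m}>0 .$$
Consequently GCV is optimal at every nonuniform density in $L_2[0,1]$.

*Proof.* The eigenfunctions form a basis because $\mathcal H_Q$ is dense in $L_2$. Put $h=\lambda^{1/2m}$ and
$$G_\lambda(x)=\sum_{\nu\ge0}\frac{\phi_\nu(x)^2}{1+\lambda a_\nu}=\sup_{0\ne g\in\mathcal H_Q}\frac{g(x)^2}{\|g\|^2+\lambda\|g\|_Q^2}.$$
Sobolev's inequality on an interval of length $h\le1$ reads $hg(x)^2\le C(\|g\|^2+h^{2m}\|g^{(m)}\|^2)$. So $hG_\lambda\le C$.

Compactness gives $|J(g,g)|\le\varepsilon\|g^{(m)}\|^2+C_\varepsilon\|g\|^2$ for every $\varepsilon>0$. Dropping $J$ therefore changes the supremum by a factor $1+o(1)$ as $\lambda\to0$. We claim that for $0<x<1$
$$hG_\lambda(x)\to\sup_{0\ne U\in H^m(\mathbb R)}\frac{U(0)^2}{\int U^2+\omega(x)\int(U^{(m)})^2}=\frac1{2\pi}\int_{\mathbb R}\frac{dz}{1+\omega(x)z^{2m}}=c_m\,\omega(x)^{-1/2m}.$$

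For the lower bound, use $g(t)=U((t-x)/h)$ with $U\in C_c^\infty(\mathbb R)$. For the upper bound, rescale a maximizing $g$ to $U_h(z)=g(x+hz)$, normalized so that
$$\int U_h^2+\int\omega(x+hz)(U_h^{(m)})^2=1 .$$
Every sequence of these functions has a subsequence converging locally uniformly, and weakly in $H^m$ on bounded intervals, to some $U$. By lower semicontinuity, $\int U^2+\omega(x)\int(U^{(m)})^2\le1$. This proves the claim.

Dominated convergence now gives $\int fG_\lambda\sim c_m\lambda^{-1/2m}\int f\omega^{-1/2m}$. We use Karamata's theorem for Stieltjes transforms [2, Theorem 1.7.4]. It says that if $M$ is nondecreasing, $0<\alpha<1$, and $\int(1+\lambda z)^{-1}dM(z)\sim C\lambda^{-\alpha}$ as $\lambda\to0$, then $M(z)\sim Cz^\alpha\sin(\pi\alpha)/(\pi\alpha)$. Hence
$$\sum_{a_\nu\le z}\int f\phi_\nu^2\sim c_m'z^{1/2m}\int f\omega^{-1/2m}.$$

Taking $f=1$ gives $a_\nu\sim c\nu^{2m}$. The limit of $\int fk_N$ follows by bracketing between $z=(1-\varepsilon)a_N$ and $z=a_N$. Finally, $Nk_N\le2G_{1/a_N}\le CN$, which is (A2). Apply Theorem 2(a). ∎

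### 4.2. Several dimensions.

On the $d$-torus, take the tensor product penalty $\prod_j\max(1,2\pi|k_j|)^{2m}$, with sines and cosines listed in pairs. Then $k_N=1+O(1/N)$, and the standard hyperbolic lattice count is $\mathcal N(z)\sim cz^{1/2m}(\log z)^{d-1}$. So (A1) and (A2) hold.

On a compact connected $d$-dimensional Riemannian manifold without boundary, let $\phi_\nu$ be the Laplace eigenfunctions, with eigenvalues $\mu_\nu$. Take $a_\nu=\mu_\nu^m$ with $2m>d$. The function $t^{d/2}\sum_{\nu\ge0} e^{-t\mu_\nu}\phi_\nu^2$ converges uniformly to a positive constant as $t\to0$ [13]. This gives (A2). With Karamata's theorem it also gives (A1), with $p=2m/d$, and $\int fk_N\to1$.

In both cases Theorem 2(a) shows that GCV is optimal at every nonuniform density in $L_2$.

### 4.3. An equivalent norm for which GCV is inconsistent.

Let $\psi_{jk}$ be the periodized basis generated by a compactly supported orthonormal wavelet. Put
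$$\phi_\nu=\psi_{jk}\quad\text{for }\nu=2^j+k,\ 0\le k<2^j,\qquad a_\nu=\nu^{2m},\quad m\ge1 .$$
Then (A1) holds, and (A2) holds because $\sum_k\psi_{jk}^2\le C2^j$. For a sufficiently smooth wavelet, $\mathcal H_Q$ is the periodic Sobolev space of order $m$, with an equivalent norm [12].

**Theorem 5.** For this basis, let $f$ be any continuous density on the circle supported in $[0,1/4]$. There is $c>0$ such that $P(T(\hat\lambda)\ge c)\to1$ along $n=2^J-1$, although $\inf T\to0$ in probability.

*Proof.* As $j\to\infty$, $\int\psi_{jk}^2f-f(k2^{-j})\to0$ uniformly in $k$. Hence $s_n\to1$ along the given sequence, and $\liminf s_N\ge1/2$.

With $p=2m$,
$$V(0)=\sum(\nu/n)^{2p}\hat f_\nu^2\Big/\Big(n^{-1}\sum(\nu/n)^p\Big)^2 .$$
The denominator tends to $(p+1)^{-2}$, and $\sum(\nu/n)^{2p}\theta_\nu^2\to0$. By Lemma 2, level $j=J-l$ contributes $2^{-l(2p+1)}\int(1+x)^{2p}f(x)\,dx$ to the limit of the numerator. Summing over $l\ge1$ gives, in probability,
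$$V(0)\to\frac{(p+1)^2}{2^{2p+1}-1}\int(1+x)^{2p}f(x)\,dx\le\frac{(p+1)^2(5/4)^{2p}}{2^{2p+1}-1}<0.71 .$$

By Lemma 4(b), for a small fixed $\kappa$ we have $V\ge0.9$ on $\{u\le\kappa^2\}$ with probability tending to one. So $u(\hat\lambda)>\kappa^2$ with probability tending to one. Lemma 5 gives both conclusions. ∎

Thus the space $\mathcal H_Q$ does not determine whether GCV works for densities. By Theorem 4, a compact change of the usual Sobolev norm is harmless, but Theorem 5 shows that an equivalent norm need not be.

## 5. Further Work.

Condition (A2) excludes bases such as the Legendre polynomials, whose averaged squares are unbounded near the endpoints. It would be useful to replace $K$ by an integrable envelope.

Condition (A1) excludes exponentially growing penalties. There $V$ is determined by very few coefficients when $\lambda$ is near zero, and the proof of Lemma 6 does not apply.

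We have proved convergence in probability and in mean. Almost sure convergence would need stronger tail bounds than those of Lemmas 3 and 4.
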